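\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\im}{\mathrm{i}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Real}{Re}

\allowdisplaybreaks[4]

\newtheorem{definition}{\bfseries Definition}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}

\title{\LARGE \bf
Proxy Control Barrier Functions Are Complete for Robust Continuous Finite-Order Control, but Planar Systems Can Need Arbitrarily Many Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}


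\begin{document}
\maketitle

\begin{abstract}
The Proxy Control Barrier Function (PCBF) scheme of Wang and Xu attaches a chain of virtual integrators to the top block of a strict-feedback system and builds the barrier on that model alone. We determine what this architecture can achieve and how long the chain must be. Call a continuous, finite-order state-feedback controller robustly safe if it keeps the closed-loop state bounded, and the plant away from the boundary of the safe set, under the given bounded disturbances and small further perturbations. We prove that if a smooth control-affine system with $q$ unconstrained inputs has such a controller of order $k$, then it has a smooth PCBF with $\lfloor k/q\rfloor+3$ integrators per input. No relative degree or convexity is assumed, and for minimal $k$ this length is within three of the shortest possible. We then show that the order cannot be bounded in terms of the dimension of the plant. For every $N\geq3$ we give a smooth single-input planar system whose least robustly safe order is exactly $N$, although its whole state is measured. When driven through $n$ integrators, this system has a strict control barrier function with compact safe set if $n\geq N+3$, and none if $n<N$. Arbitrarily large orders also occur for polynomial planar systems with bounded input, and for a disturbed planar double integrator with nonconvex state constraints. The lower bounds concern controllers given by differential equations, not sampled-data or hybrid ones.
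\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Control Barrier Function (CBF) turns a state constraint into a pointwise condition on the input, which a Quadratic Program (QP) can enforce \cite{ames}. For strict-feedback systems, a CBF is usually found for a Reduced Order Model (ROM) and then lifted by backstepping or tracking \cite{taylor,cohen24}. Wang and Xu \cite{wangxu} proposed a different architecture. They append $m$ virtual integrators to the ROM, construct a barrier for the resulting proxy subsystem, and leave the remaining dynamics, which may be unknown, to a Lyapunov-based tracking controller. Their construction requires the input of the ROM to act directly on the constraint near the boundary. Later work treats unmatched uncertainties \cite{cohen26} and model-free designs of higher order \cite{lanza}. These results give sufficient conditions. They do not say whether the modular architecture loses anything, or how large $m$ has to be.

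Existing converse results do not settle these questions. A robustly safe closed loop has a barrier certificate on its own state space \cite{ratschan,liu}, but that space is dictated by the controller. The Euler characteristic of a safe set can rule out continuous static feedback \cite{kvalheim,desa}, but it does not count the controller states that are needed. In stabilization, it is known that adding an integrator \cite{coronpraly} or a periodic dependence on time \cite{coron} can remove an obstruction. For persistent disturbance rejection in linear systems, optimal \emph{linear} state feedback can have arbitrarily high order \cite{diaz}, yet static nonlinear feedback does equally well \cite{shamma,blanchini}. One might therefore expect that a few extra states always suffice when the state is measured and nonlinear feedback is allowed.

This paper shows that the proxy architecture is complete, and that this expectation is false. Throughout, a controller is a continuous dynamic state feedback of finite order, and safety must be robust in the sense of Definition \ref{def:safe}. There are two main results.
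\begin{itemize}
\item[(i)] For any smooth control-affine ROM with $q$ unconstrained inputs and bounded additive disturbances, a Proxy Control Barrier Function (PCBF) exists if and only if a robustly safe controller exists. The least chain length $m^\star$ and the least controller order $\kappa$ satisfy $\kappa/q\leq m^\star\leq\kappa/q+3$ (Theorem \ref{thm:converse}). In particular, whenever a robustly safe controller exists for the full strict-feedback system, a PCBF exists for its top block (Corollary \ref{cor:overall}).
\item[(ii)] For every $N\geq3$, there is a smooth planar system with one input for which $\kappa=N$ (Theorems \ref{thm:planar} and \ref{thm:lower}). Hence no fixed number of proxy integrators is enough, even in the plane, and barrier backstepping has no converse at any fixed depth (Corollary \ref{cor:chain}).
\end{itemize}

We know of no earlier family of fully measured plants of fixed dimension whose safety requires continuous nonlinear controllers of unbounded finite order. The geometric idea behind (ii) is borrowed from the theory of Legendrian fronts, where cohomological degrees are preserved at crossings and shifted at cusps \cite{chekanov,stz}. We realize these two rules by disturbed control dynamics, and the proof uses only basic properties of cohomology.

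Sec. \ref{sec:motivation} sets up the problem. Sec. \ref{sec:main} contains the converse theorem, Sec. \ref{sec:planar} contains the planar systems, and Sec. \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\textit{Notation}: We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\e_j$ for the $j$-th unit vector, and $\im=\sqrt{-1}$. Smooth means $C^\infty$. The derivative $\pa_xb$ of a scalar function is a row vector, and $L_\Gamma b$ is the Lie derivative of $b$ along the columns of $\Gamma$. Disturbances are measurable, and solutions are in the sense of Carath\'eodory.

\section{Motivation and Problem Formulation}
\label{sec:motivation}

\subsection{Motivation}

Consider the strict-feedback system
\begin{subequations}\label{full}
\begin{align}
\dot x&=f_0(x)+g_0(x)z_1+d,\\
\dot z_i&=f_i(x,z_1,\dots,z_i)+g_i(x,z_1,\dots,z_i)z_{i+1},\quad i\in[n],
\end{align}
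\end{subequations}
with $x\in\R^p$, $z_1\in\R^q$, input $u=z_{n+1}$, and smooth $f_i,g_i$. The disturbance $d$ takes values in a nonempty compact set $\D\subset\R^p$; the undisturbed case is $\D=\{0\}$. The state $x$ must remain in a closed safe set $\C=\{x:h(x)\geq0\}$. The ROM is
\begin{equation}\label{rom}
\dot x=f_0(x)+g_0(x)v+d,\qquad v\in\R^q .
\end{equation}
The \emph{proxy subsystem} of length $m\geq1$, introduced in \cite{wangxu} for $d=0$, is
\begin{equation}\label{proxy}
\dot x=f_0(x)+g_0(x)(\mu_1+e)+d,\qquad \dot\mu_1=\mu_2,\ \dots,\ \dot\mu_{m-1}=\mu_m,\qquad\dot\mu_m=\nu .
\end{equation}
Here $\mu=(\mu_1,\dots,\mu_m)\in\R^{qm}$ is a virtual state and $\nu$ is a virtual input. The tracking error $e=z_1-\mu_1$ is treated as a second disturbance, and a separate controller keeps it within a bound $\rho$.

In \cite{wangxu}, the integrators mainly supply the derivatives of $\mu_1$ to the tracking controller, and $m\leq n$. But $\mu$ is also a memory. If memory matters for safety, then a long chain may admit a barrier when the ROM and all short chains admit none. On the other hand, a chain is a very special kind of memory: it has only $q$ inputs, and it cannot rest unless $\mu_2=\dots=\mu_m=0$. It is not evident that it can replace a general dynamic controller.

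\subsection{Problem Formulation}

Fix a nonempty compact set $\K\subset\Int\C$ of initial states. A \emph{controller of order} $k\geq0$ for \eqref{rom} is given by continuous maps $\alpha,\beta$ through
\begin{equation}\label{controller}
v=\alpha(x,\xi),\qquad\dot\xi=\beta(x,\xi),\qquad\xi\in\R^k .
\end{equation}

\begin{definition}\label{def:safe}
The controller \eqref{controller} is \emph{robustly safe} from a nonempty compact set $\K'\subset\R^{p+k}$ if there are $\ep>0$ and a compact subset of $\Int\C\times\R^k$ that contains every closed-loop solution starting in $\K'$, for every disturbance $d(t)\in\D$ and every perturbation of norm at most $\ep$ added to $(\dot x,\dot\xi)$. The \emph{safety order} $\kappa$ is the least order of a controller that is robustly safe from some $\K'$ projecting onto $\K$. If there is none, $\kappa=\infty$.
\end{definition}

The same definition applies to \eqref{full}, viewed as a control-affine system with state $(x,z_1,\dots,z_n)$.

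\begin{definition}\label{def:cbf}
Consider $\dot\eta=F(\eta,\Delta)+\Gamma(\eta)u$, where $F$ is continuous, $\Gamma$ is smooth, $u$ is unconstrained, and the disturbance $\Delta$ ranges over a compact set. A smooth function $b$ is a \emph{strict CBF} if $\{b\geq0\}$ is nonempty and compact, and
\begin{equation}\label{strict}
b(\eta)=0,\ \ L_\Gamma b(\eta)=0\quad\Longrightarrow\quad\min_\Delta\ \pa_\eta b(\eta)F(\eta,\Delta)>0 .
\end{equation}
A \emph{PCBF of length} $m$ is a strict CBF $b(x,\mu)$ for \eqref{proxy}, with input $\nu$ and disturbances $d\in\D$ and $\|e\|\leq\rho$ for some constant $\rho>0$, such that $\{b\geq0\}\subset\Int\C\times\R^{qm}$ and the projection of $\{b>0\}$ to $\R^p$ contains $\K$. The least such $m$ is denoted by $m^\star$, with $m^\star=\infty$ if there is none.
\end{definition}

Thus we keep the architecture of \cite{wangxu}, but allow any length and any smooth barrier in place of the particular recursive formula used there.

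\begin{problem}\label{prob}
Determine when a PCBF exists, how $m^\star$ compares with $\kappa$, and whether these numbers, when finite, can be bounded in terms of the dimensions of the plant.
\end{problem}

\section{A Converse Theorem for PCBFs}
\label{sec:main}

The converse has three parts. We first obtain a barrier on the state space of a given controller, then transfer it to the chain of integrators, and finally return to the overall system.

\subsection{Barriers from Robust Safety}

The first lemma is a version of known converse barrier theorems \cite{ratschan,liu}. A short proof of the form needed here is in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem:converse}
Let \eqref{controller} be robustly safe from $\K'$. Then there is a smooth function $B_0(x,\xi)$, positive on $\K'$, such that $\{B_0\geq0\}$ is a compact subset of $\Int\C\times\R^k$ and
\begin{equation}\label{B0}
\pa_xB_0\,(f_0+g_0\alpha+d)+\pa_\xi B_0\,\beta>0\quad\text{on }\{B_0=0\},\ \text{for all }d\in\D .
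\end{equation}
\end{lemma}

By compactness, \eqref{B0} persists when $\alpha$ and $\beta$ are replaced by sufficiently close smooth approximations. The next lemma collects two standard facts. Part (b) is barrier backstepping \cite{taylor}.

\begin{lemma}\label{lem:standard}
Consider the system in Definition \ref{def:cbf}.\\
(a) If $b$ is a strict CBF, then for all large $\gamma$ the smooth feedback $u=\gamma(L_\Gamma b)^\top$ gives $\dot b>0$ on $\{b=0\}$ for every $\Delta$. The set $\{b\geq0\}$ is then forward invariant, also under small additive perturbations.\\
(b) Let $b$ be smooth with $\{b\geq0\}$ nonempty and compact, and let a smooth feedback $u=\alpha(\eta)$ give $\dot b>0$ on $\{b=0\}$ for every $\Delta$. Then for any $M>0$, the function $b-M\|z-\alpha\|^2$ is a strict CBF for $\dot\eta=F+\Gamma z$, $\dot z=\hat f(\eta,z)+\hat g(\eta,z)u$, provided that $\hat f,\hat g$ are smooth and $\hat g$ has full row rank.
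\end{lemma}

\begin{IEEEproof}
(a) The subset of $\{b=0\}$ where the minimum in \eqref{strict} is nonpositive is compact, and $\|L_\Gamma b\|$ has a positive lower bound on it. The feedback adds $\gamma\|L_\Gamma b\|^2$ to $\dot b$. The resulting strict inequality persists near $\{b=0\}$ and under small perturbations.

(b) The new superlevel set is nonempty and compact. The coefficient of $u$ vanishes only if $z=\alpha(\eta)$. At such points the new function has the same value and differential as $b$, so \eqref{strict} follows from the hypothesis.
\end{IEEEproof}

\subsection{Proxy Subsystem Barrier Construction}

The following theorem shows that the chain can replace an arbitrary controller with almost no additional states. It is proved in Appendix \ref{app:converse}.

\begin{theorem}\label{thm:converse}
Suppose that a controller \eqref{controller} of order $k$ is robustly safe for \eqref{rom} from a set $\K'$ that projects onto $\K$. Then a PCBF $b$ of length $m$ exists for every $m\geq\lfloor k/q\rfloor+3$. It can be chosen so that for each $(x,\xi)\in\K'$ there is $\mu$ with $\mu_1=\alpha(x,\xi)$ and $b(x,\mu)>0$. Conversely, a PCBF of length $m$ yields a robustly safe controller of order $qm$. Hence $m^\star$ is finite if and only if $\kappa$ is finite, and in that case
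\begin{equation}\label{sandwich}
\lceil\kappa/q\rceil\ \leq\ m^\star\ \leq\ \lfloor\kappa/q\rfloor+3 .
\end{equation}
\end{theorem}

\begin{remark}
The proof makes $\mu_1$ the sum of a slow signal and a small, fast periodic ripple. The slow signal drives the plant. The Fourier coefficients of the ripple store $\xi$, and they can be steered independently on average. The phase of the ripple acts as a clock and costs one scalar state. The theorem is an existence result: $\nu$ is bounded but may be large, and, unlike in \cite{wangxu}, the initial values of $\mu_2,\dots,\mu_m$ need not be zero.
\end{remark}

\begin{remark}\label{rem:discontinuous}
Discontinuous right-hand sides do not lower $\kappa$ if they must tolerate measurement noise and the resulting chattering. Precisely, let $(\alpha,\beta)$ be measurable and locally bounded. Suppose that Definition \ref{def:safe} holds when its value may be replaced by any point of the closed convex hull of its values on the $\ep$-ball around $(x,\xi)$. A mollification of $(\alpha,\beta)$ takes values in that hull, so it is a smooth robustly safe controller of the same order.
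\end{remark}

A PCBF is used as in \cite{wangxu}. Put $\psi_1=\pa_{\mu_m}b$ and
\begin{equation*}
\psi_0=\pa_xb\,(f_0+g_0\mu_1)+\sum_{j=1}^{m-1}\pa_{\mu_j}b\,\mu_{j+1}-\rho\|\pa_xb\,g_0\|+\min_{d\in\D}\pa_xb\,d+\lambda b .
\end{equation*}
By \eqref{strict} and compactness, for large $\lambda$ we have $\psi_0>0$ wherever $b\geq0$ and $\psi_1=0$. Given a locally Lipschitz nominal law $\nu_d$, the QP
\begin{equation}\label{qp}
\min_\nu\ \|\nu-\nu_d\|^2\qquad\text{s.t.}\qquad\psi_0+\psi_1\nu\geq0
\end{equation}
is therefore feasible on a neighborhood of $\{b\geq0\}$. Its solution equals $\nu_d$ near points where $\psi_1=0$, and equals $\nu_d+\max\{0,-\psi_0-\psi_1\nu_d\}\psi_1^\top/\|\psi_1\|^2$ elsewhere. It is locally Lipschitz and gives $\dot b\geq-\lambda b$ as long as $\|e\|\leq\rho$.

\subsection{Completeness for the Overall System}

\begin{corollary}\label{cor:overall}
(a) Suppose that the full system \eqref{full} has a continuous finite-order controller that is robustly safe from a compact set projecting onto $\K$. Then there is a PCBF $b$ such that every initial state in that set admits a proxy state with $\mu_1(0)=z_1(0)$ and $b(x(0),\mu(0))>0$. With $\nu$ given by \eqref{qp}, any input $u$ that maintains $\|e\|\leq\rho$ keeps $x$ in $\Int\C$.\\
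(b) If $g_1,\dots,g_n$ have full row rank everywhere, then such a controller for \eqref{full} exists if and only if a PCBF exists.
\end{corollary}

\begin{IEEEproof}
(a) The $z$-dynamics and the given controller together form a robustly safe controller for \eqref{rom} with output $\alpha=z_1$. Apply Theorem \ref{thm:converse} and the inequality $\dot b\geq-\lambda b$.

(b) One direction is (a). If a PCBF exists, then $\kappa<\infty$. Take $B_0$ from Lemma \ref{lem:converse}, with smooth $\alpha,\beta$, and apply parts (b) and (a) of Lemma \ref{lem:standard} once for each of $z_1,\dots,z_n$. The final invariant set projects onto $\{B_0\geq0\}$.
\end{IEEEproof}

So the barrier can always be placed on a model that involves only $f_0$ and $g_0$, even if the original controller used the entire plant model. Tracking controllers that maintain $\|e\|\leq\rho$ are available for several classes of uncertain lower dynamics \cite{wangxu,bechlioulis}.

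\section{Planar Systems of Arbitrary Safety Order}
\label{sec:planar}

By \eqref{sandwich}, the rest of Problem \ref{prob} is a question about $\kappa$. This section shows that $\kappa$ is unbounded for $p=2$ and $q=1$.

\subsection{The System and Its Controller}

Fix an integer $N\geq3$ and write $x=(s,y)$. Let $\phi(t)=\exp(-1/t)$ for $t>0$ and $\phi(t)=0$ otherwise. Put $\chi(y)=\phi(1-y^2)$ and
\begin{align*}
a_1(s)&=\phi(N+5-s)\prod_{j=1}^N\phi\big((s-j)^2-\tfrac1{64}\big),\\
a_2(s)&=-\sum_{j=1}^N(s-j)\,\phi\big(\tfrac1{16}-(s-j)^2\big),\qquad
a_3(s)=\sum_{j=1}^N\phi\big(\tfrac1{64}-(s-j)^2\big).
\end{align*}
The system, which has the form \eqref{rom}, is
\begin{subequations}\label{planar}
\begin{align}
\dot s&=a_1(s)\,y^2\big[\chi(y)+\phi\big((s-1)(s-N)\big)\big]-\phi(s-N-5)+d_1,\\
\dot y&=\chi(y)\big[a_2(s)\,y+a_3(s)\,v\big]-y\,\phi(y^2-1)+d_2 .
\end{align}
\end{subequations}
The input acts only in the $N$ \emph{gates} $|s-j|<\frac18$, $|y|<1$, where it moves the state vertically. The drift points away from the $s$-axis on the left edge of each gate, and toward it on the right edge. Between two gates the drift has a rightward component, except on the lines $y=0$ and $y=\pm1$, where it vanishes. The ray $\{s\leq\frac78,\ y=0\}$ is an escape route, along which any small disturbance can push the state to infinity.

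To define the controller, choose a smooth map $c:\R\to[0,1]^N$ with the following properties:
\begin{itemize}
\item $c(s)=\e_j$ for $|s-j|\leq\frac14$, $c(s)=\e_1$ for $s\leq1$, and $c(s)=\e_N$ for $s\geq N$;
\item on $[j,j+1]$, $j\in[N-1]$, the component $c_j$ is nonincreasing, $c_{j+1}=1-c_j$, and the other components vanish.
\end{itemize}
For $\xi\in\R^N$ and a gain $\gamma>0$, set
\begin{gather}
G(x,\xi)=\sum_{j=1}^N(s-j)\xi_j^2+4y\,c(s)^\top\xi,\label{G}\\
v=\tanh\big(c(s)^\top\xi\big),\qquad
\dot\xi=\gamma\big(\|\xi\|^2I-\xi\xi^\top\big)(\pa_\xi G)^\top+(1-\|\xi\|^2)\xi .\label{sphere}
\end{gather}
The controller state climbs the gradient of $G$ along the unit sphere.

\begin{theorem}\label{thm:planar}
For each $N\geq3$ there are $\gamma>0$ and $D_N>0$ with the following property. Let $\C\supset[-5,N+7]\times[-2,2]$, let $\K\subset[2,N+5]\times[-1,1]$, and let $\D=\{\|d\|\leq D\}$ with $0\leq D\leq D_N$. Then the controller \eqref{sphere} is robustly safe for \eqref{planar} from $\K\times\{\e_1\}$, and
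\begin{equation*}
\kappa=N,\qquad N\leq m^\star\leq N+3 .
\end{equation*}
\end{theorem}

The safe set may be a disc, so the effect is not caused by its shape. Safety of \eqref{sphere} is verified in Appendix \ref{app:upper}. Minimality is the content of the next theorem, and the bounds on $m^\star$ then follow from \eqref{sandwich}.

\subsection{Lower Bound on the Controller Order}

\begin{theorem}\label{thm:lower}
Let $N\geq3$ and $\delta>0$, and close the loop around \eqref{planar} with a locally Lipschitz controller of order $k$. Suppose that $S\subset\R^2\times\R^k$ is nonempty and closed, and that $s$ is bounded below on $S$. Suppose also that, for each of the four constant disturbances $(\pm\delta,0)$ and $(0,\pm\delta)$, every solution starting in $S$ exists for all $t\geq0$ and stays in $S$. Then $k\geq N$.

In particular, if $0\in\D$, no continuous controller of order less than $N$ is robustly safe for \eqref{planar}, whatever the safe set and the initial set.
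\end{theorem}

The proof is in Appendix \ref{app:lower}.

\begin{remark}
The mechanism is visible in \eqref{G}. To keep the state off the escape route, the controller must deflect it up or down in the first gate, and so it must remember a sign. Over a point $(s,0)$ with $1<s<2$, the set $\{\|\xi\|=1,\ G\geq0\}$ indeed has two components. For $j<s<j+1$, this set retracts onto a sphere of dimension $j-1$. The proof shows that every controller has to behave in this way: each gate raises by one the degree in which the set of its states has nonzero cohomology, and $\R^k$ has no room for degree $k$.
\end{remark}

\begin{remark}
Dependence on time saves at most one state. Suppose that a locally Lipschitz time-varying controller of order $k$ keeps $(x,\xi)$ in a bounded set, from a single initial state, for all $\|d\|\leq\delta$. The closure of the reachable set of $(x,\xi,t)$ is invariant by continuous dependence, and solutions in it are global by boundedness. Theorem \ref{thm:lower}, with $t$ as an extra state, gives $k\geq N-1$.
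\end{remark}

\begin{remark}
Dimension two is the smallest possible. If $p=1$ and $\kappa<\infty$, the compact manifold $\{B_0\geq0\}$ of Lemma \ref{lem:converse} projects onto a finite union of intervals. Above an endpoint it has a point with $B_0=0$ and $\pa_\xi B_0=0$, so \eqref{B0} provides an input that points strictly inward for all $d\in\D$. Interpolating these finitely many inputs gives $\kappa=0$.
\end{remark}

\subsection{Consequences and Scope}

High relative degree is usually regarded as an obstacle to finding a CBF. For \eqref{planar}, a CBF exists only when enough integrators separate the input from the plant.

\begin{corollary}\label{cor:chain}
In the setting of Theorem \ref{thm:planar}, drive \eqref{planar} through $n$ integrators, so that $v=z_1$ and $z_1^{(n)}=u$. If $n\geq N+3$, this system has a strict CBF whose superlevel set lies in $\Int\C\times\R^n$. If $n<N$, it has no strict CBF.
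\end{corollary}

\begin{IEEEproof}
A PCBF of length $n$ is such a CBF, so the first claim follows from Theorems \ref{thm:converse} and \ref{thm:planar}. By Lemma \ref{lem:standard}(a), a strict CBF gives a robustly safe controller of order $n$ for \eqref{planar}, so the second follows from Theorem \ref{thm:lower}.
\end{IEEEproof}

A method that first finds a strict CBF for the ROM, or for a truncation of fixed depth, and then lifts it, therefore misses systems that do have strict CBFs. Likewise, for $n=1$ the system has a robustly safe controller by Corollary \ref{cor:overall}(b), but every PCBF has $m\geq N$. The restriction $m\leq n$ in \cite{wangxu} must be dropped for completeness.

Large orders do not depend on the exact zeros of the coefficients in \eqref{planar}, or even on nonlinear dynamics. The next result is proved in Appendix \ref{app:open}.

\begin{corollary}\label{cor:open}
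Let $N\geq3$.\\
(a) In Theorem \ref{thm:planar}, let $\C$ be compact and $0<D\leq D_N$, and denote the vector fields of \eqref{planar} by $f_0,g_0$. For all smooth $\tilde f_0,\tilde g_0$ with $\|\tilde f_0-f_0\|+\|\tilde g_0-g_0\|\leq D/2$ on $\C$, the safety order among controllers with $|v|\leq1$ is exactly $N$. This includes polynomial systems.\\
(b) For the double integrator $\dot x=z+d$, $\dot z=u$, with $x,z,u\in\R^2$ and $\|d\|\leq1$, there are a compact safe set in $\R^4$ with smooth boundary and an initial state for which $N-2\leq\kappa\leq N$.
\end{corollary}

The last result marks the limits of the theory. A controller with discrete decisions is subject neither to the lower bound nor to the converse theorem. This is an instance of the known difficulty of making a discrete choice continuously \cite{lamport}. The proof is in Appendix \ref{app:sampled}.

\begin{proposition}\label{prop:sampled}
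In the setting of Theorem \ref{thm:planar}, multiply $a_2$ by a smooth nonnegative function that equals $1$ for $s\leq N$ and $0$ for $s\geq N+\frac18$. The modified system has $\kappa=m^\star=\infty$. Nevertheless, both the original and the modified system are kept in $\C$, from $\K$, by sampling the sign $\varsigma\in\{-1,1\}$ of $y$ sufficiently often and holding $v=\varsigma\tanh1$ between samples. Either sign may be used at $y=0$.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

With unconstrained inputs, a smooth barrier on the proxy subsystem exists exactly when a robustly safe continuous controller of finite order exists. The shortest chain is determined by the least controller order to within three integrators per input. That order takes every value $N\geq3$ on planar single-input systems, so a low-dimensional ROM does not guarantee a low-dimensional smooth certificate. It remains open to find checkable conditions on $f_0$, $g_0$ and $h$ that characterize finiteness of $\kappa$, and to decide whether the constant three in \eqref{sandwich} can be lowered.

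\appendix

\subsection{Proof of Lemma \ref{lem:converse}}\label{app:lemma}

Write the closed loop as $\dot\eta=F(\eta)+(d,0)$ with $\eta=(x,\xi)$. Let $R$ be the closure of the set reached from $\K'$ by the perturbed solutions of Definition \ref{def:safe}. It is a compact subset of $\Int\C\times\R^k$. Choose $r>0$ so that the closed $r$-neighborhood $R_r$ of $R$ also lies in $\Int\C\times\R^k$, and so that $\|F(\eta)-F(\eta')\|\leq\ep/2$ whenever $\eta\in R_r$ and $\|\eta'-\eta\|\leq3r$.

Fix $\eta\in R_r$, $d\in\D$, and a vector $V$ with $\|V-F(\eta)-(d,0)\|\leq\ep/2$. Within distance $3r$ of $\eta$, motion with constant velocity $V$ is a perturbed solution. Applying this to reached points and passing to the closure gives
\begin{equation}\label{cone}
\eta'\in R,\quad\|\eta'-\eta\|\leq r,\quad0\leq t\leq\frac{r}{1+\|V\|}\quad\Longrightarrow\quad\eta'+tV\in R .
\end{equation}
Let $J$ be the convolution of the indicator function of $R$ with a smooth nonnegative kernel that is positive exactly on the open ball of radius $r$. Then $J$ is smooth and supported in $R_r$. By \eqref{cone}, $J(\eta+tV)\geq J(\eta)$ for small $t\geq0$, so $\pa_\eta J(\eta)V\geq0$. Minimizing over $V$ yields
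\begin{equation}\label{Jineq}
\pa_\eta J\,\big(F+(d,0)\big)\geq\tfrac\ep2\|\pa_\eta J\|\quad\text{on }R_r .
\end{equation}
For $\eta\in R$, taking $\eta'=\eta$ in \eqref{cone} and varying $V$ shows that $R$ has positive measure in every ball around $\eta$. Hence $\min_RJ>0$. By Sard's theorem, $J$ has a regular value $J_0\in(0,\min_RJ)$. The function $B_0=J-J_0$ has the required properties, and \eqref{B0} follows from \eqref{Jineq}.

\subsection{Proof of Theorem \ref{thm:converse}}\label{app:converse}

Given a PCBF of length $m$, take $\xi=\mu$, $v=\mu_1$, and the feedback $\nu$ of Lemma \ref{lem:standard}(a). This controller has order $qm$ and is robustly safe from $\{b\geq0\}\cap(\K\times\R^{qm})$. Thus $\kappa\leq qm^\star$.

For the main claim, put $l=\lfloor k/(2q)\rfloor+1$. Then $2ql-1\geq k$ and $2l+1\leq\lfloor k/q\rfloor+3$. It suffices to treat $m=2l+1$. Indeed, Lemma \ref{lem:standard} turns a PCBF $b$ of length $m$ into the PCBF $b-\|\mu_{m+1}-\gamma(\pa_{\mu_m}b)^\top\|^2$ of length $m+1$, and this preserves the initialization property. We proceed in four steps.

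\emph{(i) A barrier with a fully actuated memory.}
Take $B_0$ from Lemma \ref{lem:converse}. Choose a smooth $\tilde\alpha$ so close to $\alpha$ that \eqref{B0} holds with $\tilde\alpha$, and that $\|\alpha-\tilde\alpha\|^2<B_0$ on $\K'$. With new variables $Z_0\in\R^q$ and $\xi'\in\R^{2ql-1-k}$, define
\begin{equation*}
B=B_0(x,\xi)-\|Z_0-\tilde\alpha(x,\xi)\|^2-\|\xi'\|^2 .
\end{equation*}
The set $\{B\geq0\}$ is compact. Suppose that $B$ and its derivatives in $Z_0,\xi,\xi'$ vanish at a point. Then $Z_0=\tilde\alpha$, $\xi'=0$, $B_0=0$, $\pa_\xi B_0=0$ and $\pa_xB=\pa_xB_0$. Hence \eqref{B0} gives $\pa_xB\,(f_0+g_0Z_0+d)>0$ there. By compactness, for small $\rho>0$ the function $B$ is a strict CBF for
\begin{equation}\label{free}
\dot x=f_0+g_0(Z_0+e')+d,\qquad\|e'\|\leq2\rho,\quad d\in\D,
\end{equation}
with $\dot Z_0$, $\dot\xi$ and $\dot\xi'$ as inputs. Decrease $\rho$ so that also
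\begin{equation}\label{init}
B>0\quad\text{whenever }(x,\xi)\in\K',\ \ \xi'=0,\ \ \|Z_0-\alpha(x,\xi)\|\leq\rho .
\end{equation}
Replace $B$ by $\vartheta B-(1-\vartheta)$, where $\vartheta$ is a smooth cutoff with values in $[0,1]$ that equals $1$ near $\{B\geq0\}$. All the properties above are retained, and we may assume that $B=-1$ outside a compact set $\mathcal N$ on which $x\in\Int\C$.

Let $E$ be the real vector space of tuples $(Z_1,\dots,Z_l)$ with $Z_j\in\mathbb C^q$ whose first entry $Z_{1,1}$ is real. Its dimension is $2ql-1$. Identify $(\xi,\xi')$ with a point of $E$ by an affine bijection, scaled and translated so that
\begin{equation}\label{small}
Z_{1,1}>0\quad\text{and}\quad2\sum_{j=1}^l\|Z_j\|\leq\rho\qquad\text{on }\mathcal N .
\end{equation}
Write $Z=(Z_0,Z_1,\dots,Z_l)\in\R^q\times E$. Then $B(x,Z)$ is a strict CBF for \eqref{free} with input $\dot Z$. By Lemma \ref{lem:standard}(a) and compactness, there are a smooth map $W(x,Z)=(W_0,\dots,W_l)\in\R^q\times E$ and a constant $\sigma\in(0,1)$ such that
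\begin{equation}\label{averaged}
\pa_xB\,\big(f_0+g_0(Z_0+e')+d\big)+\pa_ZB\,W\geq\sigma\quad\text{whenever }|B|\leq\sigma,\ \|e'\|\leq2\rho,\ d\in\D .
\end{equation}

\emph{(ii) The chain as a bank of oscillators.}
For $\omega>0$, consider the system
\begin{equation}\label{bank}
\dot\zeta_j=\im j\omega\zeta_j+w,\qquad j=-l,\dots,l,
\end{equation}
with states $\zeta_j\in\mathbb C^q$ satisfying $\zeta_{-j}=\overline{\zeta_j}$, and input $w\in\R^q$. Put $\varrho_j=(-1)^j\binom{2l}{l+j}/\binom{2l}{l}$, so that $\varrho_0=1$, $\varrho_{-j}=\varrho_j$ and $0<|\varrho_j|\leq1$. The sum $\sum_j\varrho_jj^r$ is a nonzero multiple of the $2l$-th finite difference of $t^r$. It therefore vanishes for $0\leq r<2l$ and does not vanish for $r=2l$. Define
\begin{equation}\label{modal}
\mu_{r+1}=\sum_{j=-l}^l\varrho_j(\im j\omega)^r\zeta_j,\qquad r=0,\dots,2l,
\end{equation}
where $0^0=1$. These vectors are real, and \eqref{modal} is a linear change of coordinates because a Vandermonde matrix with distinct nodes is invertible. Differentiation gives $\dot\mu_r=\mu_{r+1}$ for $r<m$, while $\dot\mu_m$ is a linear function of $\zeta$ plus a nonzero real multiple of $w$. So the chain in \eqref{proxy} is equivalent to \eqref{bank}, and choosing $w$ amounts to choosing $\nu$. Note that
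\begin{equation}\label{muone}
\mu_1=\zeta_0+2\sum_{j=1}^l\varrho_j\Real\zeta_j
\end{equation}
has coefficients that do not depend on $\omega$.

\emph{(iii) Rotating coordinates.}
Where the first entry $\zeta_{1,1}$ of $\zeta_1$ is nonzero, put $\theta=\arg\zeta_{1,1}\in\R/2\pi\mathbb Z$ and $Z_j=\exp(-\im j\theta)\zeta_j$ for $j=0,\dots,l$. Then $(Z,\theta)$ are smooth coordinates, with $Z\in\R^q\times E$ and $Z_{1,1}>0$. If $w_1$ denotes the first entry of $w$, then \eqref{bank} becomes
\begin{equation}\label{rotating}
\dot\theta=\omega-\frac{w_1\sin\theta}{Z_{1,1}},\qquad
\dot Z_j=\exp(-\im j\theta)\,w+\im jZ_j\frac{w_1\sin\theta}{Z_{1,1}} .
\end{equation}
Choose
\begin{equation}\label{wlaw}
w=W_0(x,Z)+2\Real\sum_{j=1}^l\exp(\im j\theta)W_j(x,Z).
\end{equation}
For fixed $(x,Z)$, the mean of $\exp(-\im j\theta)w$ over $\theta$ is $W_j$. The mean of $w_1\sin\theta$ is minus the imaginary part of $W_{1,1}$, which is zero. Hence
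\begin{equation*}
\dot Z=W(x,Z)+\widetilde W(x,Z,\theta),
\end{equation*}
where $\widetilde W$ is smooth, has zero mean in $\theta$, and does not depend on $\omega$.

\emph{(iv) The PCBF.}
We use the standard correction of averaging theory \cite[Ch. 10]{khalil}. Define
\begin{equation*}
P(x,Z,\theta)=\int_0^\theta\pa_ZB(x,Z)\,\widetilde W(x,Z,\theta')\,d\theta',\qquad b=B-\frac P\omega .
\end{equation*}
The function $P$ is smooth and $2\pi$-periodic in $\theta$, and it vanishes for $(x,Z)\notin\mathcal N$. Since $Z_{1,1}$ has a positive lower bound on $\mathcal N$, extending $b$ by $-1$ gives a smooth function of $(x,\mu)$. Its superlevel set is compact and lies in $\Int\C\times\R^{qm}$.

Let $(x,Z)\in\mathcal N$ and $\|e\|\leq\rho$. By \eqref{small} and \eqref{muone}, $\mu_1+e=Z_0+e'$ with $\|e'\|\leq2\rho$. Under \eqref{wlaw}, the quantities $\dot x$, $\dot Z$ and $\dot\theta-\omega$ are bounded independently of $\omega$. The term $\pa_ZB\,\widetilde W$ in $\dot B$ is cancelled by $\pa_\theta P$, so
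\begin{equation*}
\dot b=\pa_xB\,\dot x+\pa_ZB\,W-\frac1\omega\Big(\pa_xP\,\dot x+\pa_ZP\,\dot Z+\pa_\theta P\,(\dot\theta-\omega)\Big).
\end{equation*}
For large $\omega$, the equality $b=0$ forces $|B|\leq\sigma$, and then \eqref{averaged} gives $\dot b\geq\sigma/2$. Thus at each point of $\{b=0\}$ a single value of $\nu$ makes $\dot b$ positive for all $e$ and $d$. This implies \eqref{strict}.

Finally, let $(x,\xi)\in\K'$. Take $\theta=0$, let $(Z_1,\dots,Z_l)$ be the image of $(\xi,0)$ in $E$, and choose $Z_0$ so that \eqref{muone} gives $\mu_1=\alpha(x,\xi)$. Then $\|Z_0-\alpha\|\leq\rho$ by \eqref{small}, and $b=B>0$ by \eqref{init}.

\subsection{Proof of Theorem \ref{thm:planar}}\label{app:upper}

In view of Theorems \ref{thm:converse} and \ref{thm:lower}, it remains to prove that \eqref{sphere} is robustly safe. Take $d=0$ at first, and let
\begin{equation*}
\mathcal Z=\{(x,\xi):G=0,\ \|\xi\|=1,\ |y|\leq1\}.
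\end{equation*}
On $\mathcal Z$ we have $s=\sum_jj\xi_j^2-4yc^\top\xi\in[-3,N+4]$, so $\mathcal Z$ is compact. There
\begin{equation}\label{Gdot}
\dot G=Q+\gamma\big\|(I-\xi\xi^\top)(\pa_\xi G)^\top\big\|^2,\qquad
Q=\pa_sG\,\dot s+4c^\top\xi\,\chi\,(a_2y+a_3v),
\end{equation}
where $\pa_sG=1+4y\,c'(s)^\top\xi$ and $\dot s=a_1y^2[\chi+\phi((s-1)(s-N))]\geq0$.

We claim that $Q>0$ at every point of $\mathcal Z$ where the term multiplying $\gamma$ vanishes. At such a point $\pa_\xi G=2\sigma\xi^\top$ for some $\sigma\in\R$, that is,
\begin{equation}\label{crit}
(s-i-\sigma)\xi_i=-2yc_i,\qquad i\in[N].
\end{equation}
Multiplying by $\xi_i$, summing, and using $G=0$ gives
\begin{equation}\label{sigma}
\sigma=-2y\,c^\top\xi .
\end{equation}
There are two cases. In both we write $t=s-j$.

\emph{(i) Near a gate or beyond the outer gates.}
Suppose that $|t|\leq\frac14$ for some $j\in[N]$, or that $j=1$ and $t\leq0$, or that $j=N$ and $t\geq0$. Then $c=\e_j$ and $c'=0$. From \eqref{crit} and \eqref{sigma}, $\sigma=(t-\sigma)\xi_j^2$, so $t-\sigma=t/(1+\xi_j^2)$ lies between $t/2$ and $t$. In each of the three situations it follows that $s-i-\sigma=(j-i)+(t-\sigma)\neq0$ for $i\neq j$. Hence $\xi=\pm\e_j$, $\sigma=t/2$ and $|y|=|t|/4$, and
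\begin{equation*}
Q=\dot s+t^2\phi\big(\tfrac1{16}-t^2\big)\chi+4a_3\chi\tanh1 .
\end{equation*}
All three terms are nonnegative. The third is positive if $t=0$, and the second is positive if $0<|t|<\frac14$. If $|t|\geq\frac14$, then $a_1y^2>0$. Moreover, either $|y|<1$, so that $\chi>0$, or $|t|=4$, so that $s\notin[1,N]$. In both cases $\dot s>0$.

\emph{(ii) Between two gates.}
Suppose that $j\in[N-1]$ and $\frac14<t<\frac34$. Then $a_2=a_3=0$, $a_1>0$, and $Q=\pa_sG\,a_1y^2\chi$. If $y=0$, then \eqref{sigma} and \eqref{crit} give $\xi=0$, which is impossible. The same two equations give $\sigma=(t-\sigma)\xi_j^2+(t-1-\sigma)\xi_{j+1}^2$, so
\begin{equation*}
\sigma=\frac{t\,\xi_j^2+(t-1)\,\xi_{j+1}^2}{1+\xi_j^2+\xi_{j+1}^2}\in(t-1,t).
\end{equation*}
With $\tau=t-\sigma\in(0,1)$, equation \eqref{crit} reads $\tau\xi_j=-2yc_j$ and $(1-\tau)\xi_{j+1}=2yc_{j+1}$. Therefore
\begin{equation*}
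2|y|=\tau|\xi_j|+(1-\tau)|\xi_{j+1}|\leq1,\qquad y\xi_j\leq0\leq y\xi_{j+1}.
\end{equation*}
The first relation gives $\chi>0$. The second, together with $c_j'\leq0\leq c_{j+1}'$, gives $\pa_sG\geq1$. Thus $Q>0$, and the claim is proved.

\emph{(iii) An invariant set.}
By the claim, \eqref{Gdot} and compactness, we can fix $\gamma$ so that $\dot G>0$ on all of $\mathcal Z$. For small $\ep_0>0$, the set
\begin{equation*}
S_0=\big\{G\geq0,\ \ |y|\leq1+\ep_0,\ \ s\leq N+6,\ \ \big|\|\xi\|^2-1\big|\leq\ep_0\big\}
\end{equation*}
satisfies $s\geq1-4|y|/\|\xi\|>-4$. So it is a compact subset of $\Int\C\times\R^N$. It contains $\K\times\{\e_1\}$, because $G(x,\e_1)=s-1$ for $s\geq2$. On each of its faces the closed-loop field points strictly inward:
\begin{itemize}
\item on $G=0$, we have $\dot G>0$ if $\ep_0$ is small, by continuity from $\mathcal Z$;
\item on $|y|=1+\ep_0$, we have $y\dot y=-y^2\phi(y^2-1)<0$;
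\item on $s=N+6$, we have $\dot s=-\phi(1)<0$;
\item on $\|\xi\|^2=1\pm\ep_0$, the derivative of $\|\xi\|^2$ is $2\|\xi\|^2(1-\|\xi\|^2)$.
\end{itemize}
By compactness, there is $D_N>0$ such that these inequalities remain strict under every additive perturbation of norm at most $2D_N$. The set $S_0$ is forward invariant under all such perturbations. Definition \ref{def:safe} therefore holds with $\ep=D_N$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The last assertion follows from the first. Indeed, take $B_0$ from Lemma \ref{lem:converse}, replace the controller by a smooth approximation, and let $S=\{B_0\geq0\}$. Since $0\in\D$, inequality \eqref{B0} holds for all $\|d\|\leq\delta$ when $\delta$ is small.

Let $H^i$ denote Alexander--Spanier cohomology with real coefficients. We use the following facts for closed subsets $X,Y$ of Euclidean spaces \cite[Ch. 6]{spanier}.
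\begin{itemize}
\item[(F1)] Cohomology is homotopy invariant, each pair has a natural long exact sequence, and $H^0(X)\neq0$ if $X\neq\emptyset$. By the five lemma, a map of pairs that is a homotopy equivalence on both members induces isomorphisms of the relative groups.
\item[(F2)] $H^i(X\cup Y,Y)\cong H^i(X,X\cap Y)$. This is strong excision.
\item[(F3)] If $X\subset\R^k$, then $H^i(X)=0$ for $i\geq\max\{k,1\}$. This holds for open subsets of $\R^k$, and $H^i(X)$ is the direct limit of the cohomology of the open neighborhoods of $X$.
\end{itemize}

For a closed set or a point $Y$ in the plane, write $S[Y]=S\cap(Y\times\R^k)$. For $j\in[N]$, define the points
\begin{equation*}
\ell_j=(j-\tfrac18,0),\quad\ell_j^\pm=(j-\tfrac18,\pm1),\qquad r_j=(j+\tfrac18,0),\quad r_j^\pm=(j+\tfrac18,\pm1).
\end{equation*}
Let $L_j^\pm$ be the segment from $\ell_j$ to $\ell_j^\pm$, and let $R_j^\pm$ be the segment from $r_j$ to $r_j^\pm$. The left and right edges of gate $j$ are $L_j=L_j^+\cup L_j^-$ and $R_j=R_j^+\cup R_j^-$. We track the groups
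\begin{equation*}
U_j^{\pm,i}=H^i\big(S[L_j^\pm],S[\ell_j]\big),\qquad V_j^{\pm,i}=H^i\big(S[R_j^\pm],S[r_j^\pm]\big).
\end{equation*}
Each of the four constant disturbances generates a continuous semiflow on $S$. Let $\Phi^\to_t$ and $\Phi^\leftarrow_t$ be the semiflows of $(\delta,0)$ and $(-\delta,0)$. Both preserve the lines $y=\pm1$ and the strip between them, whatever the controller does.

\emph{(i) Horizontal motion.}
Consider a set $[s_0,s_1]\times Y$ of one of the following kinds:
\begin{itemize}
\item[(a)] $Y=\{1\}$ or $Y=\{-1\}$, and $[s_0,s_1]\subset[\frac78,N+\frac18]$;
\item[(b)] $Y=[-1,1]$ and $[s_0,s_1]=[j-\frac18,j+\frac18]$, with $j\in[N]$;
\item[(c)] $Y=\{0\}$ and $[s_0,s_1]=[j+\frac18,j+\frac78]$, with $j\in[N-1]$.
\end{itemize}
On such a set $\dot s=d_1$, and $y$ stays in $Y$ when $d_2=0$. With $\tau=(s_1-s_0)/\delta$, the map $\Phi_\tau^\to$ sends $S[\{s_0\}\times Y]$ to $S[\{s_1\}\times Y]$, and $\Phi_\tau^\leftarrow$ maps in the opposite direction. The families $\Phi_t^\leftarrow\circ\Phi_t^\to$ and $\Phi_t^\to\circ\Phi_t^\leftarrow$, $0\leq t\leq\tau$, are homotopies from the identity maps to the two compositions. So $\Phi_\tau^\to$ is a homotopy equivalence. In particular, all the sets $S[\ell_j^\pm]$ and $S[r_j^\pm]$ with a given sign are homotopy equivalent to $T^\pm:=S[\ell_1^\pm]$.

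\emph{(ii) Vertical motion.}
On the edges of the gates, $a_1=a_3=0$. On $R_j^+$ we have $a_2\leq0$, so the disturbance $(0,-\delta)$ gives $\dot s=0$ and $\dot y\leq-\delta$. The time needed to reach $r_j$ is a continuous function of $y$ that vanishes at $y=0$. Running the semiflow for a fraction of that time defines a strong deformation retraction. The same argument applies to $R_j^-$ and, since $a_2\geq0$ on $L_j$, to $L_j^\pm$ in the outward direction. Thus
\begin{equation}\label{retract}
S[R_j^\pm]\text{ strongly deformation retracts onto }S[r_j],\quad\text{and }S[L_j^\pm]\text{ onto }S[\ell_j^\pm].
\end{equation}

\emph{(iii) Crossing a gate preserves the degree.}
For $j\in[N]$,
\begin{align}
V_j^{\pm,i}&\cong H^i\big(S[R_j],S[r_j^\pm]\big)\cong H^i\big(S[L_j],S[\ell_j^\pm]\big)\nonumber\\
&\cong H^i\big(S[L_j],S[L_j^\pm]\big)\cong U_j^{\mp,i}.\label{gate}
\end{align}
The first isomorphism retracts $S[R_j^\mp]$ onto $S[r_j]$ and keeps $S[R_j^\pm]$ fixed. The second uses cases (a) and (b) of step (i). The third uses \eqref{retract}, and the fourth is (F2).

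\emph{(iv) Passing to the next gate raises the degree.}
Let $j\in[N-1]$ and fix a sign. Between gates $j$ and $j+1$ the input has no effect, the lines $y=0,\pm1$ are invariant under $\Phi^\to$, and $\dot s\geq\delta$. Following $\Phi^\to$ until $s=j+\frac78$ therefore defines a continuous map
\begin{equation*}
\Psi:S[R_j^\pm]\to S[L_{j+1}^\pm].
\end{equation*}
By cases (a) and (c) of step (i), it restricts to homotopy equivalences $S[r_j^\pm]\to S[\ell_{j+1}^\pm]$ and $S[r_j]\to S[\ell_{j+1}]$.

Let $\iota$ be the inclusion of $S[r_j^\pm]$ in $S[R_j^\pm]$. By the first of these equivalences and \eqref{retract}, $\Psi\circ\iota$ is a homotopy equivalence. So in every degree $\iota^*$ is surjective, $\Psi^*$ is injective, and
\begin{equation}\label{split}
H^i(S[R_j^\pm])=\ker\iota^*\oplus\operatorname{im}\Psi^* .
\end{equation}
Since $\iota^*$ is surjective in every degree, the exact sequence of the pair $(S[R_j^\pm],S[r_j^\pm])$ identifies $V_j^{\pm,i}$ with $\ker\iota^*$ in degree $i$.

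Let $o$ be the inclusion of $S[\ell_{j+1}]$ in $S[L_{j+1}^\pm]$. The restriction of $\Psi$ to $S[r_j]$ can be written in two ways: as the equivalence $S[r_j]\to S[\ell_{j+1}]$ followed by $o$, and as the inclusion $S[r_j]\subset S[R_j^\pm]$ followed by $\Psi$. That inclusion is an equivalence by \eqref{retract}. Hence $o^*$ equals $\Psi^*$ followed by an isomorphism. It is therefore injective in every degree, and by \eqref{split} its cokernel is isomorphic to $\ker\iota^*$. The exact sequence of the pair $(S[L_{j+1}^\pm],S[\ell_{j+1}])$ identifies the cokernel in degree $i$ with $U_{j+1}^{\pm,i+1}$. Consequently
\begin{equation}\label{shift}
U_{j+1}^{\pm,i+1}\cong V_j^{\pm,i}.
\end{equation}

\emph{(v) The first gate.}
The set $S[\ell_1]$ is empty, since from $\ell_1$ the disturbance $(-\delta,0)$ drives $s$ to $-\infty$ along the axis. By \eqref{retract}, $U_1^{\pm,i}\cong H^i(T^\pm)$. Applying \eqref{gate} and \eqref{shift} alternately gives
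\begin{equation}\label{total}
V_N^{+,i+N-1}\oplus V_N^{-,i+N-1}\cong H^i(T^+)\oplus H^i(T^-),\qquad i\geq0 .
\end{equation}

At least one of $T^+,T^-$ is nonempty. To see this, start at any point of $S$ and apply the following disturbances in turn. A vertical disturbance brings the state into the strip $|y|\leq1$, because outside it the input has no effect and the vertical drift points inward. The disturbance $(\delta,0)$ then brings it to $s\geq N+1$. There $\dot y=d_2$, and $s$ cannot fall below $N+1$ while $d_1=0$, so a vertical disturbance brings the state to the axis. The disturbance $(-\delta,0)$ carries it along the axis to $r_N$, and through the last gate to $L_N$. By \eqref{retract}, one of the sets $S[\ell_N^\pm]$ is nonempty, and so is the corresponding $T^\pm$.

\emph{(vi) The last gate.}
By step (v), (F1) and (F3), there is a largest $i_0\geq0$ with $H^{i_0}(T^+)\oplus H^{i_0}(T^-)\neq0$. Put $i_1=i_0+N-1$. By \eqref{total}, $V_N^{\pm,i_1}\neq0$ for one of the signs. For that sign, step (i) and \eqref{retract} turn the sequence of the pair $(S[R_N^\pm],S[r_N^\pm])$ into an exact sequence
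\begin{equation*}
H^{i_1-1}(T^\pm)\longrightarrow V_N^{\pm,i_1}\longrightarrow H^{i_1}(S[r_N]).
\end{equation*}
Since $N\geq3$, we have $i_1-1>i_0$, and the first group vanishes. Hence $H^{i_1}(S[r_N])\neq0$. But $S[r_N]$ is a closed subset of a copy of $\R^k$, and $i_1\geq2$. By (F3), $k\geq i_1+1\geq N$.

\subsection{Proof of Corollary \ref{cor:open}}\label{app:open}

(a) While $x\in\C$ and $|v|\leq1$, the two plants differ by an additive term of norm at most $D/2$. With $\ep=D_N/2$, the total perturbation of the closed loop \eqref{planar}, \eqref{sphere} is at most $D+D/2+\ep\leq2D_N$. So the set $S_0$ of Appendix \ref{app:upper} remains invariant, and order $N$ suffices.

Conversely, take a robustly safe controller with $|v|\leq1$ for the new plant. Under this controller, a perturbed solution of \eqref{planar} with $d=0$ is, as long as $x\in\C$, a perturbed solution of the new plant with $\|d\|\leq D/2$. It therefore stays in a fixed compact subset of $\Int\C\times\R^k$. The controller is thus robustly safe for \eqref{planar} with $\D=\{0\}$, and Theorem \ref{thm:lower} gives $k\geq N$. Polynomial examples exist by the Weierstrass approximation theorem.

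(b) By linearity we may rescale the disturbance bound to $D=D_N$. Let $\C=[-5,N+7]\times[-2,2]$, and consider the open set
\begin{equation*}
\Omega=\Big\{(x,z):x\in\Int\C,\ \min_{|v|\leq1}\|z-f_0(x)-g_0(x)v\|<D\Big\}.
\end{equation*}
Let $\alpha,\beta$ be the controller \eqref{sphere}, and take $B_0$ from Lemma \ref{lem:converse} for \eqref{planar} with $\|d\|\leq D$. By Lemma \ref{lem:standard}(b), $B=B_0-M\|z-f_0-g_0\alpha\|^2$ is a strict CBF for the double integrator together with $\dot\xi=\beta$. For large $M$, the projection of $\{B\geq0\}$ to $\R^4$ is a compact subset of $\Omega$. Choose a compact set $\C'\subset\Omega$ with smooth boundary whose interior contains this projection, and choose the initial state in the projection. Lemma \ref{lem:standard}(a) gives $\kappa\leq N$ for the safe set $\C'$.

The inequality $\|z-f_0-g_0v\|<D$ is convex in $v$ and open in $(x,z)$. A partition of unity therefore gives a smooth function $\hat\alpha(x,z)$ that satisfies it on $\C'$. Take any robustly safe controller of order $k$ for the double integrator. Regard $(z,\xi)$ as the state of a controller for \eqref{planar} with output $v=\hat\alpha(x,z)$. While $(x,z)\in\C'$, we have $f_0+g_0\hat\alpha=z+d$ with $\|d\|\leq D$. As in (a), this controller is robustly safe for \eqref{planar} with $\D=\{0\}$. Theorem \ref{thm:lower} gives $k+2\geq N$.

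\subsection{Proof of Proposition \ref{prop:sampled}}\label{app:sampled}

Suppose that the modified system has a robustly safe controller, and form $S$ as at the start of Appendix \ref{app:lower}. Steps (i)--(v) there remain valid, because they use only the weak signs of $a_2$ on the gate edges and its vanishing for $s\geq N+1$. But now $a_2=0$ on $R_N$, so step (ii) also retracts $S[R_N^\pm]$ onto $S[r_N^\pm]$. Then every $V_N^{\pm,i}$ vanishes, which contradicts \eqref{total} with $i=0$. Hence $\kappa=\infty$, and $m^\star=\infty$ by Theorem \ref{thm:converse}.

For the sampled law, take $\ep_0$ from Appendix \ref{app:upper} and put
\begin{equation*}
X_\varsigma=\{s-1+4\varsigma y\geq0,\ \ |y|\leq1+\ep_0,\ \ s\leq N+6\},\qquad X=X_1\cup X_{-1}.
\end{equation*}
The set $X$ is compact, and $\K\subset X\subset\C$. Choose the sampling period so that, while $x\in X$, the coordinate $y$ changes by less than $\frac1{16}$ in one period.

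If $x\in X$ at a sampling instant, then $x\in X_\varsigma$ and $\varsigma y\geq0$ for the sampled sign $\varsigma$. Until the next sample, as long as $x\in X_\varsigma$, the equality $s-1+4\varsigma y=0$ can therefore hold only with $s<\frac54$. In that range the two plants coincide and $s-1+4\varsigma y=G(x,\varsigma\e_1)$. Moreover, at $\xi=\varsigma\e_1$ the controller \eqref{sphere} gives $\dot\xi=0$ and $v=\varsigma\tanh1$. So the strict inequality on the face $G=0$ of $S_0$ applies to the sampled loop. The inequalities on the faces $|y|=1+\ep_0$ and $s=N+6$ involve neither $v$ nor $a_2$. Thus $x$ stays in $X_\varsigma$ until the next sample, and by induction it stays in $X$ for all $t\geq0$.

\end{document}
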